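# On the asymptotic distribution of Lawson's iterates in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lawson's algorithm moves from the least squares estimator towards the $L_\infty$ (or Chebyshev) estimator through a sequence of weighted least squares fits. We study these fits as estimators. The covariates are bounded and fixed in number. The noise is i.i.d., and either bounded with balanced, regularly varying mass at the endpoints, or symmetric with a non-decreasing, regularly varying hazard rate. We show that the rescaled iterates converge to a random path driven by a Poisson process. The time scale is $n$ iterations for uniform noise and $2\ln n$ for normal noise, where the limit jumps from zero to a Cauchy vector at time 1. For designs in general position, we find the limiting distribution of the algorithm's linear convergence factor. For symmetric bounded noise, iterates stopped early are asymptotically normal.

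Key words: Lawson's algorithm, $L_\infty$ estimator, early stopping, Poisson processes, average-case complexity.
JEL classification: C13, C21, C63

## 1 Introduction

Suppose that we observe
$$Y_i=x_i^T\beta+\varepsilon_i\quad(i=1,\dots,n),\tag{1}$$
where the noise is i.i.d. and each $x_i\in R^p$ has first component 1. The $L_\infty$ estimator $\hat\beta^{(\infty)}$ minimizes the largest absolute residual. Lawson (1961) proposed computing it as the limit of $\hat\beta^{(0)},\hat\beta^{(1)},\dots$, where $\hat\beta^{(k)}$ minimizes
$$\sum_{i=1}^n w_i^{(k)}(Y_i-x_i^T\phi)^2,\qquad w_i^{(k)}=\prod_{j<k}\big|Y_i-x_i^T\hat\beta^{(j)}\big|.\tag{2}$$

Knight (2020) derived the limiting distribution of $\hat\beta^{(\infty)}$. He also remarked that Lawson's algorithm is very slow, and displayed data on which 1000 steps of a variant of it give a more plausible fit than the exact $L_\infty$ estimate. This raises a question that does not seem to have been asked. What is the distribution of $\hat\beta^{(k)}$ when $k$ grows with $n$, and how large must $k$ be before it behaves like $\hat\beta^{(\infty)}$?

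We answer this for fixed $p$, bounded covariates, and two classes of noise defined in section 2. One is bounded and the other includes the normal and Laplace distributions. Let $a_n$ be the convergence rate of the $L_\infty$ estimator and $\gamma_n$ the size of the largest error. The time scale of the algorithm turns out to be $\tau_n=a_n\gamma_n$, so it is slowest when the estimator is most accurate.

- For symmetric bounded noise and $k=o(\tau_n)$, the iterate is asymptotically normal (Theorem 1).
- For $k=\lfloor t\tau_n\rfloor$, the process $a_n(\hat\beta^{(k)}-\beta)$ converges to an explicit functional of a Poisson process (Theorem 3). This holds for $t>0$ with bounded noise and for $t>1$ with unbounded noise. In the latter case the limit is zero for $t<1$ and becomes Cauchy as $t\downarrow1$ (Theorems 2 and 4).
- For designs in general position, the convergence is uniform up to $k=\infty$, and the linear convergence factor $\rho_n$ satisfies $\tau_n(1-\rho_n)\xrightarrow{d}G$ (Theorem 5). For the unbounded class, $G$ is exponential with mean $1/(p+1)$ for every such design (Theorem 6).

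A note on scope: we do not treat heteroscedastic noise, the critical case $k\sim\tau_n$ for unbounded noise, or the limit law of early iterates under asymmetric noise.

## 2 Preliminaries

Write $\varepsilon_i=s_ie_i$ with $e_i=|\varepsilon_i|$ and $s_i=\pm1$, and put $z_i=s_ix_i$. Define
$$b_k=\hat\beta^{(k)}-\beta,\quad r_i^{(k)}=\varepsilon_i-x_i^Tb_k,\quad S_k=\sum_{j<k}b_j,\quad H_k=\sum_iw_i^{(k)}x_ix_i^T.$$
If $H_k$ is singular, any minimizer of (2) may be used. For $k\ge1$, the normal equations of step $k-1$ say that
$$\sum_iw_i^{(k)}\operatorname{sgn}(r_i^{(k-1)})\,x_i=0.\tag{3}$$
Hence, for every real $c$,
$$H_kb_k=\sum_iw_i^{(k)}\{\varepsilon_i-c\operatorname{sgn}(r_i^{(k-1)})\}\,x_i.\tag{4}$$

A heuristic explains the form of the results. If the $b_j$ are small then $w_i^{(k)}\approx|\varepsilon_i-x_i^TS_k/k|^k$, and (3) says that the running mean of the iterates is nearly the $L_{k+1}$ estimator. A single iterate should therefore resemble the derivative in $r$ of $r$ times the $L_r$ estimator. The difficulty is that each weight depends on all earlier iterates, whose errors must be controlled over a diverging number of steps.

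Earlier analyses of Lawson's algorithm hold the data fixed; see Rice and Usow (1968) and Zhang and Han (2024). The closest is that of Cline (1972), who proved linear convergence and related the factor to the ratio of the largest non-maximal absolute residual to the maximal one. Ene and Vladu (2019) give worst-case iteration bounds for a different reweighting scheme. Knight (2020) and Yi and Neykov (2024) study only $k=\infty$, and Kao *et al.* (2023) obtain rates for $L_r$ location estimators with growing $r$.

We borrow the point process approach from Knight (2001, 2020) and Chernozhukov (2005). Our limit is built from the exponential penalty trajectory of a linear program (Cominetti and San Martín, 1994). The link between such trajectories and averaged iterates is known for proximal methods (Iusem and Monteiro, 2000). The threshold $t=1$ is that of the random energy model and of sums of high powers (Derrida, 1981; Schlather, 2001; Ben Arous *et al.*, 2005).

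We assume one of the following conditions on the noise.

(A1) $|\varepsilon_i|\le1$, and for some $a_n\to\infty$, $\alpha>0$, $0<\kappa<1$ and all $y>0$,
$$nP\{a_n(1-\varepsilon_i)\le y\}\to\kappa y^\alpha,\qquad nP\{a_n(1+\varepsilon_i)\le y\}\to(1-\kappa)y^\alpha.$$
Here we put $\gamma_n=1$ and $t_*=0$.

(A1′) $\varepsilon_i$ is symmetric and $P(e_i>y)=\exp\{-R(y)\}$, where $R(y)=\int_0^yh$ and $h$ is positive, non-decreasing and regularly varying with index $\nu-1\ge0$. Here we put $\gamma_n=R^{-1}(\ln n)$, $a_n=h(\gamma_n)$, $\kappa=1/2$ and $t_*=1$.

Condition (A1) is Knight's condition for bounded noise, scaled to $[-1,1]$, and (A1′) is a special case of his Gumbel condition. Put $\tau=\tau_n=a_n\gamma_n$. For uniform noise $\tau_n=n$, and under (A1′) $\tau_n\sim\nu\ln n$. For the design we assume:

(A2) The $x_i$ are non-random, may depend on $n$, and satisfy $|x_i|\le L$. Their empirical distribution converges weakly to $\mu$, and $C=\int xx^T\mu(dx)$ is positive definite.

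We write $C_n=n^{-1}\sum x_ix_i^T$ and $\iota=(1,0,\dots,0)^T$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$, $k$ or $i$. The facts used about regular variation are in Bingham *et al.* (1987).

## 3 Asymptotics for early iterates

Let $m_k=E(e_i^k)$, $N_k=nm_k$ and $c_k=m_k/m_{k-1}$, with $c_0=0$. Define
$$\xi_k=\frac1{N_k}\sum_ie_i^k(e_i-c_k)z_i,\quad \Xi_k=\frac1{N_k}\sum_ie_i^{k-1}(e_i-c_k)x_ix_i^T,\quad \zeta_k=\frac1{N_k}\sum_ie_i^{k-2}|e_i-c_k|,$$
except that $\Xi_0=0$ and $\zeta_0=\zeta_1=0$. Note that $E(\Xi_k)=0$ and that
$$\Theta_k:=\frac1{N_k}\sum_ie_i^kx_ix_i^T-C_n=\sum_{j\le k}\Xi_j.$$
Finally, let $A_k=L\sum_{j<k}|b_j|$.

LEMMA 1. *Assume (A2) and either (A1) or (A1′). There is a $\delta>0$ such that, for large $n$ and every $k$, the bounds $A_k\le\delta$ and $\max_{j\le k}\|\Theta_j\|\le\delta$ imply*
$$|b_k-C_n^{-1}\xi_k|\lesssim(\|\Theta_k\|+A_k)|\xi_k|+A_k\|\Xi_k\|+A_k^2(\zeta_k+2^{-k}).\tag{5}$$

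Proof. For $k=0$ the left side vanishes. Let $k\ge1$ and $A=A_k$. We compare the $i$-th term of (4), for $c=c_k$, with
$$(e_i-c_k)(e_i^k-e_i^{k-1}z_i^TS_k)z_i,$$
whose sum is $N_k(\xi_k-\Xi_kS_k)$.

If $e_i>2A$, then $\operatorname{sgn}(r_i^{(k-1)})=s_i$ and $w_i^{(k)}=e_i^k\prod_{j<k}(1-z_i^Tb_j/e_i)$. The difference is then $O(A^2e_i^{k-2}|e_i-c_k|)$, and is zero when $k=1$. If $e_i\le2A$ and $k\ge2$, both terms are $O\{(1+c_k)(3A)^k\}$. If $e_i\le 2A$ and $k=1$, the parts involving $c_1$ cancel and the difference is $O(A^2)$. In every case $|w_i^{(k)}-e_i^k|\le2Ae_i^{k-1}+(3A)^k$.

Now $c_k\ge m_1$ and $m_k\ge m_1^k$, and the first entry of $\Theta_{k-1}$ gives $\sum e_i^{k-1}\le(1+\delta)N_{k-1}$. So for $\delta\le m_1/6$,
$$H_k/N_k=C_n+\Theta_k+O(A),\qquad H_kb_k/N_k=\xi_k-\Xi_kS_k+O\{A^2(\zeta_k+2^{-k})\}.$$
For small $\delta$ the first matrix has a bounded inverse, and (5) follows. □

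THEOREM 1. *Assume (A1) and (A2), with symmetric noise. If $k_n/\tau_n\to0$ then*
$$\frac{\sqrt n}{\sigma_{k_n}}\big(\hat\beta^{(k_n)}-\beta\big)\xrightarrow{d}\mathcal N(0,C^{-1}),\quad\text{where}\quad\sigma_k^2=\frac{E\{e_i^{2k}(e_i-c_k)^2\}}{m_k^2}.$$
*As $k\to\infty$, $\sigma_k^2\sim\alpha(\alpha+1)/(2^{\alpha+2}k^2m_k)$.*

Proof. By (A1), $P(1-e_i\le y)$ is regularly varying at 0 with index $\alpha$. Karamata's theorem gives
$$E\{e_i^k(1-e_i)^l\}\sim\alpha\,\Gamma(\alpha+l)\,k^{-l}P(1-e_i\le1/k)\qquad(l=0,1,2).$$
Thus $m_k$ is regularly varying with index $-\alpha$, $1-c_k\sim\alpha/k$ and $N_{k_n}\to\infty$. The asymptotic form of $\sigma_k^2$ follows, as do the bounds
$$E|\xi_j|^2+E\|\Xi_j\|^2\lesssim\frac1{(j+1)^2N_j},\quad E\|\Theta_j\|^2\lesssim\frac1{N_j},\quad E\zeta_j\lesssim\frac1{j+1}.$$
Symmetry is used to get $E\xi_j=0$. Regular variation also gives $\sum_{j\le k}N_j^{-d}/(j+1)\lesssim N_k^{-d}$ for each $d>0$. In particular,
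$$\max_{j\le k_n}\|\Theta_j\|\le\sum_{j\le k_n}\|\Xi_j\|\xrightarrow{p}0.$$

Let $D_j$ be the right side of (5) for $k=j$, with $A_j$ replaced by $N_j^{-1/3}$. Then $ED_j\lesssim N_j^{-2/3}/(j+1)$, so
$$Q=\sum_{j\le k_n}N_j^{1/3}(|\xi_j|+D_j)$$
has mean $O(N_{k_n}^{-1/6})\to0$. Suppose that $k\le k_n$ and $A_j\le N_j^{-1/3}$ for all $j\le k$. Since $N_j$ decreases in $j$, Lemma 1 gives $A_{k+1}\lesssim N_{k+1}^{-1/3}Q$. By induction, with probability tending to 1,
$$|b_j-C_n^{-1}\xi_j|\lesssim D_j\quad\text{for all }j\le k_n.\tag{6}$$

Take $k=k_n$. The covariance of $\xi_k$ is $\sigma_k^2C_n/n$, and $\sigma_k/\sqrt n$ has exact order $N_k^{-1/2}/(k+1)$. So $D_k$ is negligible. The summands of $\xi_k$ are $O\{N_k^{-1}/(k+1)\}$, so Lindeberg's condition holds. □

EXAMPLE 1. For uniform noise,
$$\sigma_k^2=\frac{k+1}{(2k+1)(2k+3)}.$$
One reweighting reduces the variance factor from $1/3$ to $2/15$. For large $k$ it is about $1/(4k)$, half the factor $1/(2k+3)$ of the $L_{k+2}$ estimator. Early stopping therefore attains, with a normal limit, every rate between $\sqrt n$ and $o(n)$.

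EXAMPLE 2. Let the noise density be $3(1-y^2)/4$ on $[-1,1]$, so that $\alpha=2$ and $m_k=3/\{(k+1)(k+3)\}$. Here $a_n$ has order $\sqrt n$ and $\sigma_k^2\to1/8$, so iterating does not improve on the rate of least squares. Averaging the iterates does. Let $K=\lfloor\sqrt n/\ln n\rfloor$, and let $\tilde\beta$ be the mean of $\hat\beta^{(0)},\dots,\hat\beta^{(K)}$ with weights proportional to $1/(k+1)$. Since $\sum_{k\le K}ED_k/(k+1)=o(n^{-1/2})$, (6) and summation by parts give
$$\sum_{k\le K}\frac{b_k}{k+1}=\frac{C_n^{-1}}n\sum_i\Psi(e_i)z_i+o_p(n^{-1/2}),\qquad 3\Psi(y)=\sum_{k<K}\frac{k+3}{k+2}y^{k+1}+(K+3)y^{K+1}.$$
We have $0\le\Psi(e_i)\lesssim K$ and $E\Psi(e_i)^2\sim(\ln K)/3$. Lindeberg's theorem yields
$$\sqrt{n\ln n}\,(\tilde\beta-\beta)\xrightarrow{d}\mathcal N(0,\tfrac23C^{-1}).$$
This is the rate of maximum likelihood for such densities (Woodroofe, 1972).

For unbounded noise the early iterates are far more accurate than the $L_\infty$ estimator.

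THEOREM 2. *Assume (A1′) and (A2), and let $0<t<1$. For some $d>0$, with probability tending to 1,*
$$\sum_{k\le t\tau_n}|\hat\beta^{(k)}-\beta|\le n^{-d}.$$

Proof. In $m_k=k\int y^{k-1}\exp\{-R(y)\}\,dy$, substitute $y=uR^{-1}(k)$. The function $R(uR^{-1}(k))/k$ converges locally uniformly to $u^\nu$, and by convexity it is at least $u$ for $u\ge1$. Laplace's method shows that $m_k^{1/k}/R^{-1}(k)$ has a positive limit and that $c_k\sim\nu^{-1/\nu}R^{-1}(k)$. As $R^{-1}$ is regularly varying with index $1/\nu$, for fixed $q>1$ we get
$$\ln(m_{qk}/m_k^q)=k\{\nu^{-1}q\ln q+o(1)\}.$$

Choose $q\in(1,2]$ with $tq\ln q<q-1$. Independent centred variables satisfy $E|\sum X_i|^q\le2\sum E|X_i|^q$ (von Bahr and Esseen, 1965). So, uniformly in $k\le t\tau+1$, the $q$-th moments of $\|\Theta_k\|$ and $|N_k^{-1}\sum e_i^kz_i|$ are at most $n^{1-q+tq\ln q+o(1)}$. There are only $O(\ln n)$ values of $k$. Hence, for some $d>0$, all these variables are at most $n^{-3d}$ with probability tending to 1.

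On this event $|\xi_k|+\|\Xi_k\|\lesssim n^{-3d}\ln n$ and $\zeta_k\lesssim1$ for $k\le t\tau$. While $A_k\le n^{-2d}$, Lemma 1 gives $|b_k|\lesssim n^{-3d}\ln n$. By induction $A_k\le n^{-2d}$ for all $k\le t\tau+1$. □

The proof also shows that, for $K=\lfloor t\tau\rfloor$ and $0<t<1$,
$$\frac{\sum_ie_i^{K+1}}{\gamma_n\sum_ie_i^K}=\frac{c_{K+1}}{\gamma_n}\{1+o_p(1)\}\xrightarrow{p}t^{1/\nu}.\tag{7}$$

## 4 Asymptotics for late iterates

Let $T_1<T_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Put $\Gamma_i=T_i^{1/\alpha}$ under (A1) and $\Gamma_i=\ln T_i$ under (A1′). Independently, let $Z_1,Z_2,\dots$ be i.i.d. with law $\bar\mu(B)=\kappa\mu(B)+(1-\kappa)\mu(-B)$. For $t>t_*$ define
$$F_t(\theta)=\sum_{i\ge1}\exp(-t\Gamma_i-\theta^TZ_i).$$
Almost surely the $Z_i$ positively span $R^p$, so $F_t$ is finite, strictly convex and coercive. Let $\theta(t)$ be its minimizer and $\omega_i(t)$ the $i$-th term at the minimizer. Differentiating $\sum\omega_i(t)Z_i=0$ gives
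$$U(t):=\theta'(t)=-\Big\{\sum_i\omega_i(t)Z_iZ_i^T\Big\}^{-1}\sum_i\omega_i(t)\Gamma_iZ_i.\tag{8}$$

THEOREM 3. *Assume (A2) and either (A1) or (A1′). If $t_*<t_0<t_1<\infty$ then*
$$a_n\big(\hat\beta^{(\lfloor t\tau_n\rfloor)}-\beta\big)\xrightarrow{d}U(t)$$
*as processes on $[t_0,t_1]$ with the uniform norm.*

Under (A1) the noise may be asymmetric, and then the first iterates need not be consistent. To handle this we run the algorithm on the noise distribution itself. Define recursively
$$W_k(y)=\prod_{j<k}|y-\ell_j|,\qquad E_kf=\frac{E\{W_k(\varepsilon)f\}}{EW_k(\varepsilon)},\qquad\ell_k=E_k\varepsilon.$$
For symmetric noise every $\ell_k$ is zero.

LEMMA 2. *Under (A1), $\sup_k|\ell_k|<1$ and $\sum_k\ell_k^2<\infty$.*

Proof. Let $d_k=E_k|\varepsilon-\ell_k|$, which is positive because the support is infinite. With $s=\operatorname{sgn}(\varepsilon-\ell_k)$ we have $E_{k+1}s=0$. Therefore
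$$d_k\le E_k(\varepsilon-\ell_k)^2/d_k=E_{k+1}(\varepsilon s)=E_{k+1}\{(\varepsilon-\ell_{k+1})s\}\le d_{k+1}$$
and
$$|\ell_{k+1}|=|E_{k+1}(\varepsilon-s)|\le E_{k+1}(1-\varepsilon s)\le1-d_k.$$
Since $|\ell_0|<1$, the first claim follows.

Next, $EW_k(\varepsilon)=\prod_{j<k}d_j$. For large $k$, $y\ge1-1/k$ and $y'\le-1+1/k$,
$$W_k(y)W_k(y')\ge\prod_{j<k}(1-|\ell_j|-2/k)\gtrsim\prod_{j<k}(1-|\ell_j|)\gtrsim\prod_{j<k}d_j.$$
Integrating over such $y,y'$ and cancelling one factor $EW_k(\varepsilon)$, we obtain
$$d_k^k\ge\prod_{j<k}d_j\gtrsim P(\varepsilon\ge1-1/k)\,P(\varepsilon\le-1+1/k)\gtrsim k^{-2\alpha-1}.$$
Hence $|\ell_{k+1}|\le1-d_k=O(k^{-1}\ln k)$. □

Proof of Theorem 3. The algorithm is scale equivariant, so we divide the noise by $\gamma_n$ and study $\tau b_k$. Put
$$g_i=\tau(1-e_i),\qquad M_k=\sum_ie_i^k,\qquad\langle f\rangle_k=\sum_ie_i^kf_i/M_k.$$
We have $nP(g_i\le y)\to\psi(y)$, where $\psi(y)=y_+^\alpha$ under (A1) and $\psi(y)=\exp(y)$ under (A1′). By independence and (A2), the points $(g_i,z_i)$ converge in distribution to the Poisson points $(\Gamma_i,Z_i)$ on $[-\infty,\infty)\times R^p$.

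For $y\ge0$, $nP(g_i\le y)$ is $O\{(1+y)^{\alpha+1}\}$ under (A1), by Potter's bound. Under (A1′) it is at most $\exp(y)$, because $h$ is non-decreasing. Consequently
$$\lim_{y\to\infty}\limsup_{n\to\infty}E\sum_{g_i>y}(1+g_i)\exp(-t_0g_i)=0.\tag{9}$$

*Step 1: a starting time.* Fix $\eta\in(0,1/4)$. Under (A1), let $K\ge1/\eta$ be a fixed integer with $c_{K+1}>1-\eta$. Under (A1′), let $K=\lfloor(1-\eta)\tau\rfloor$. Then
$$\sum_{j<K}|b_j-\ell_j\iota|\xrightarrow{p}0,\qquad P(\langle e\rangle_K\ge1-2\eta)\to1.\tag{10}$$
Under (A1′) this follows from Theorem 2 and (7). Under (A1), the law of large numbers gives the second claim. By induction on $j$ it also gives $H_j/n\to EW_j(\varepsilon)\,C$ and $H_jb_j/n\to E\{W_j(\varepsilon)\varepsilon\}\,C\iota$ in probability, which proves the first.

*Step 2: a good event.* Choose $\lambda\in(\sup|\ell_j|,1)$ under (A1), and $\lambda=\exp(-3/\nu)/4$ under (A1′). Let $\mathcal O=\{i:e_i\ge\lambda\}$. Given $\delta>0$, we claim that for large $n$, with probability at least $1-\delta$,
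$$|\max_ie_i-1|\le\frac B\tau,\qquad n\lambda^k\lesssim\varrho^kM_k,\qquad\sum_{i\in\mathcal O,\ u^Tz_i\ge d}e_i^k\gtrsim\sum_{i\in\mathcal O}e_i^k\tag{11}$$
for all $K\le k\le t_1\tau$ and all unit vectors $u$. The constants $B$, $d>0$, $\varrho<1$ and all implied constants in Steps 2 and 3 may depend on $\delta$ and $t_1$, but not on $\eta$.

The first bound follows from the point process convergence. For the second, under (A1) use $M_k\ge\lambda^{k/2}\#\{i:e_i\ge\sqrt\lambda\}$. Under (A1′) we have $k\ge(\nu/3)\ln n$, so $n\lambda^k\le4^{-k}\le2^{-k}M_k$.

For the third, take small balls around $p$ linearly independent points of the support of $\mu$. A ball containing $x_i$ and a value of $s_i$ define one of $2p$ classes of observations. For each unit $u$, some class has $u^Tz_i\ge d$ throughout. After enlarging $B$, each class contains an $e_i\ge1-B/\tau$ with high probability.

We now use the linear bounds for empirical distributions (Shorack and Wellner, 1986, section 10.4). With any prescribed probability below 1, the empirical tail function of an i.i.d. sample is at most a constant times the true tail function everywhere, and at least a constant times it up to the sample maximum. The constants depend only on that probability. The two tails of the noise are comparable, so for $\lambda\le y\le1-B/\tau$ each class contains at least a fixed fraction of the observations with $e_i\ge y$. Integrating over $y$ proves the third bound with $\min(e_i,1-B/\tau)^k$ in place of $e_i^k$. These are comparable for $k\le t_1\tau$.

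*Step 3: control of the recursion.* Fix $\lambda'\in(\sup|\ell_j|,\lambda)$. Work on the event where (11) holds, $\langle e\rangle_K\ge1-2\eta$, and the sum in (10) is small. Suppose that $K\le k\le t_1\tau$ and
$$\sum_{K\le j<k}|b_j|^2\le(\lambda'/L)^2.\tag{12}$$
Then $|x_i^Tb_j|\le\lambda'$ for all $j<k$, and $\sum_{j<k}|b_j|^2\lesssim1$ by Lemma 2. Let $\varphi(y)=-y-\ln(1-y)$. For $i\in\mathcal O$ the residuals keep the sign $s_i$, and
$$w_i^{(k)}=e_i^k\exp(-z_i^TS_k/e_i-q_{ik}),\qquad 0\le q_{ik}=\sum_{j<k}\varphi(z_i^Tb_j/e_i)\lesssim1.\tag{13}$$
For the other observations, the Cauchy–Schwarz inequality gives
$$\sum_{i\notin\mathcal O}w_i^{(k)}\le n\prod_{j<k}(\lambda+L|b_j|)\le n\lambda^k\exp\{O(\sqrt k)\}\lesssim\varrho^{k/2}M_k.\tag{14}$$
For small $\eta$, (11) also gives $\sum_{\mathcal O}e_i^k\ge M_k/2$.

If $S_k\ne0$, take the inner product of (3) with $u=-S_k/|S_k|$. Terms with $i\in\mathcal O$ and $u^Tz_i<0$ have $w_i^{(k)}\le e_i^k$. Together with the terms outside $\mathcal O$, they contribute $O(M_k)$. Terms with $i\in\mathcal O$ and $u^Tz_i\ge d$ contribute at least a constant times $\exp(d|S_k|/2)M_k$. The rest are non-negative and the total is zero, so $|S_k|\lesssim1$.

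It follows that $w_i^{(k)}$ is comparable to $e_i^k$ on $\mathcal O$. By (11), the smallest eigenvalue of $H_k$ is at least a constant times $M_k$. Taking $c=\langle e\rangle_k$ in (4), we get
$$|b_k|^2\lesssim\big\langle(e-\langle e\rangle_k)^2\big\rangle_k+\varrho^k=\langle e\rangle_k\big(\langle e\rangle_{k+1}-\langle e\rangle_k\big)+\varrho^k.$$
The same bound holds at all earlier times from $K$ on. Since $\langle e\rangle_j\le2$, the sum telescopes:
$$\sum_{K\le j\le k}|b_j|^2\lesssim\max_ie_i-\langle e\rangle_K+\varrho^K\lesssim\eta.\tag{15}$$
For small $\eta$ this gives (12) at $k+1$. By induction, (13)–(15) and $|S_k|\lesssim1$ hold for all $K\le k\le t_1\tau$.

*Step 4: the limit.* Relabel the observations in increasing order of $g_i$. By Skorokhod's representation we may assume that $(g_i,z_i)\to(\Gamma_i,Z_i)$ almost surely for each $i$. Let $k=\lfloor t\tau\rfloor$. All $o_p(1)$ terms below are uniform in $t\in[t_0,t_1]$.

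Since $\eta$ and $\delta$ are arbitrary, (10), (15) and Lemma 2 show that, for fixed $i$,
$$q_{ik}=\sum_{j\ge0}\varphi(s_i\ell_j)+o_p(1).$$
This series has the form $q_0+q_1s_i$ for constants $q_0,q_1$, and $s_i=\iota^Tz_i$. With $\theta_k=S_k+q_1\iota=O_p(1)$, (13) becomes
$$\exp(q_0)\,w_i^{(k)}=\exp(-t\Gamma_i-\theta_k^TZ_i)+o_p(1).\tag{16}$$

We may sum (16) over $i$ against factors of size $O(1+|g_i|)$. Indeed, $w_i^{(k)}\lesssim\exp(-t_0g_i)$ for $i\in\mathcal O$ with $g_i\ge0$, so (9) controls those terms. The terms outside $\mathcal O$ contribute $O(\tau\varrho^{k/2}M_k)=o_p(1)$, because $M_k=O_p(1)$ by (9).

Equation (3) now reads $\nabla F_t(\theta_k)=o_p(1)$. The functions $F_t$ are strongly convex on bounded sets, uniformly in $t\in[t_0,t_1]$, so $\theta_k=\theta(t)+o_p(1)$. Finally, (4) with $c=1$ reads
$$H_k\,\tau b_k=-\sum_iw_i^{(k)}g_iz_i+o_p(1).$$
By (8) and (16), $\tau b_k=U(t)+o_p(1)$. □

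EXAMPLE 3. In the location model $Z_i=\pm1$, and
$$U(t)=\tfrac12\{\bar\Gamma^-(t)-\bar\Gamma^+(t)\},$$
where $\bar\Gamma^\pm(t)$ is the mean of $\{\Gamma_i:Z_i=\pm1\}$ with weights $\exp(-t\Gamma_i)$. As $t\to\infty$ the means become minima, and we recover the limit law of the midrange.

Under (A1′), $a_n$ grows at most like a power of $\ln n$. So by Theorem 2 the rescaled iterate tends to zero for $t<1$. The limiting path does not leave zero continuously.

THEOREM 4. *Assume (A1′) and (A2). As $t\downarrow1$, $U(t)\xrightarrow{p}C^{-1}W$, where $W=\sum_iZ_i/T_i$ is a Cauchy vector with*
$$E\exp(\mathrm iu^TW)=\exp\Big\{-\frac\pi2\int|u^Tx|\,\mu(dx)\Big\}.$$

Proof. Put $v_i=T_i^{-t}$. Since $T_i\sim i$, almost surely $\sum v_i\sim(t-1)^{-1}$ and $\sum v_i\Gamma_i\sim\sum v_i|\Gamma_i|\sim(t-1)^{-2}$, while $\sum v_i^2(1+\Gamma_i^2)$ stays bounded. The $Z_i$ have mean 0 and covariance $C$. Computing variances given $\{T_i\}$ shows that $\sum v_iZ_i\xrightarrow{p}W$, and that
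$$\sum v_i\Gamma_iZ_i,\qquad\sum v_i(Z_iZ_i^T-C),\qquad\sum v_i\Gamma_i(Z_iZ_i^T-C)$$
are $O_p(1)$. Expanding the exponential gives $-\nabla F_t((t-1)u)=W-Cu+o_p(1)$, locally uniformly in $u$. By convexity, $\theta(t)/(t-1)\xrightarrow{p}C^{-1}W$. The same expansion then gives
$$(t-1)\sum\omega_i(t)Z_iZ_i^T\xrightarrow{p}C,\qquad(t-1)\sum\omega_i(t)\Gamma_iZ_i\xrightarrow{p}-W,$$
and (8) gives the limit. The characteristic function follows from Campbell's formula and $\int_0^\infty\{1-\cos(a/y)\}\,dy=\pi|a|/2$. □

## 5 The number of iterations

To follow the algorithm up to $k=\infty$ we assume general position:

(A3) $\mu\{x:u^Tx=0\}=0$ for every $u\ne0$.

Up to sign conventions, Knight's limiting linear program is
$$\text{minimize }v\quad\text{subject to}\quad\Gamma_i+u^TZ_i+v\ge0\quad(i\ge1).\tag{17}$$
Some condition like (A3) is needed for uniqueness. In a two-group design, for example, the group with the smaller range has an interval of optimal locations.

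A solution of (17) exists because the $Z_i$ positively span $R^p$, and at a solution 0 is a convex combination of the active $Z_i$. Under (A3), any $p$ of the $Z_i$ are almost surely linearly independent. By Carathéodory's theorem there is then a set $I$ of $p+1$ active indices with
$$\sum_{i\in I}\pi_iZ_i=0,\qquad\sum_{i\in I}\pi_i=1,\qquad\pi_i>0,$$
and the vectors $(1,Z_i)$, $i\in I$, are linearly independent. Hence the solution $(U(\infty),V)$ is unique. The $\Gamma_i$ have joint densities, so the slacks
$$\Delta_i=\Gamma_i+U(\infty)^TZ_i+V$$
are almost surely positive and distinct for $i\notin I$. Let $G=\Delta_{i^*}$ be the smallest of these.

The vector $\chi(t)=\theta(t)-tU(\infty)$ minimizes $\sum_i\exp(-t\Delta_i-\chi^TZ_i)$. As $t\to\infty$ it converges to the minimizer of $\sum_I\exp(-\chi^TZ_i)$. Its derivative is given by (8) with $\Delta_i$ in place of $\Gamma_i$, and the term $i^*$ dominates. Thus
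$$\exp(Gt)\{U(t)-U(\infty)\}\ \text{ converges almost surely to a non-zero vector.}\tag{18}$$

Let $K_n(\delta)$ be the least $K$ such that $a_n|\hat\beta^{(k)}-\hat\beta^{(\infty)}|\le\delta$ for all $k\ge K$.

THEOREM 5. *Assume (A2), (A3) and either (A1) or (A1′).*

*(a) The convergence in Theorem 3 holds in the uniform norm on $[t_0,\infty]$.*

*(b) With probability tending to 1, the $L_\infty$ estimator is unique, the iterates converge to it, and*
$$\rho_n=\lim_{k\to\infty}\frac{|\hat\beta^{(k+1)}-\hat\beta^{(\infty)}|}{|\hat\beta^{(k)}-\hat\beta^{(\infty)}|}$$
*exists. Moreover, $\tau_n(1-\rho_n)\xrightarrow{d}G$.*

*(c) For each $y>0$,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\big|P\{K_n(\delta)\le y\tau_n\ln(1/\delta)\}-P(1/G\le y)\big|=0.$$

Proof. We keep the scaling and coupling of Step 4. Constants may now depend on the limiting Poisson process.

Define $(b^*,\hat\gamma)$ by $e_i-z_i^Tb^*=\hat\gamma$ for $i\in I$. Then $\tau b^*\to U(\infty)$ and $\tau(\hat\gamma-1)\to V$. Put $r_i^*=\varepsilon_i-x_i^Tb^*$ and $\Delta_{ni}=\tau(\hat\gamma-|r_i^*|)$. We have $\Delta_{ni}\to\Delta_i$ for each $i$, and $|\Delta_{ni}-g_i|\lesssim1$ uniformly in $i$. So for large $n$ the minimum of $\Delta_{ni}$ over $i\notin I$ is attained only at $i^*$, and it tends to $G$. Also, 0 is interior to the convex hull of $\{z_i:i\in I\}$ for large $n$. Therefore $b^*$ is the error of the unique $L_\infty$ estimator.

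Normalize the weights to have sum 1, and let $J_k=\sum_iw_i^{(k)}\Delta_{ni}$. We claim that for some $\eta_0>0$ and all large $n$, the conditions
$$J_k\le\eta_0,\qquad\tau|b_{k-1}-b^*|\le1\tag{19}$$
imply
$$\tau|b_k-b^*|\lesssim J_k,\qquad J_{k+1}\le\{1-G/(2\tau)\}J_k.\tag{20}$$
The total weight outside $I$ is $O(J_k)$, and $\operatorname{sgn}(r_i^{(k-1)})=s_i$ on $I$. So (3) forces $w_i^{(k)}\ge\pi_i/2$ on $I$, and $H_k^{-1}$ is bounded. By (4),
$$H_k(b_k-b^*)=\sum_iw_i^{(k)}\{r_i^*-\hat\gamma\operatorname{sgn}(r_i^{(k-1)})\}x_i.\tag{21}$$
The term in braces has absolute value $\Delta_{ni}/\tau$ if $|r_i^*|>\hat\gamma/2$. Otherwise its absolute value is at most $3\hat\gamma/2\le3\Delta_{ni}/\tau$. This proves the first part of (20). It follows that
$$|r_i^{(k)}|=\hat\gamma-\{\Delta_{ni}+O(J_k)\}/\tau,\qquad\sum_iw_i^{(k)}|r_i^{(k)}|=\hat\gamma+O(J_k/\tau).$$
For small $\eta_0$, each weight outside $I$ is therefore multiplied by at most $1-G/(2\tau)$. This proves the second part. After decreasing $\eta_0$ if necessary, (19) passes from $k$ to $k+1$.

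At $k=\lfloor t\tau\rfloor$, Step 4 gives
$$J_k\xrightarrow{p}\frac{\sum\omega_i(t)\Delta_i}{\sum\omega_i(t)},\qquad\tau(b_{k-1}-b^*)\xrightarrow{p}U(t)-U(\infty).$$
Both limits tend to zero as $t\to\infty$. So for large $t$ and then large $n$, with probability arbitrarily close to 1, (19) holds at this $k$, $\sup_{j\ge k}\tau|b_j-b^*|$ is small, and $b_j\to b^*$. Together with Theorem 3 and (18), this proves (a).

On the same event, fix $n$ and let $k\to\infty$. Successive ratios of each non-vanishing weight tend to $|r_i^*|/\hat\gamma$. By (13) and (20), the weight of $i^*$ never vanishes, so it dominates all other weights outside $I$. By (3), $H_k$ converges to a non-singular matrix. Then (21) shows that $(b_k-b^*)/w_{i^*}^{(k)}$ has a non-zero limit. Hence $\rho_n=1-\Delta_{ni^*}/(\tau\hat\gamma)$, which is Cline's ratio, and (b) follows.

By (a), the lower and upper limits of $P\{K_n(\delta)\le t\tau\}$ lie between $P\{Q(t)<\delta\}$ and $P\{Q(t)\le\delta\}$, where $Q(t)=\sup_{s\ge t}|U(s)-U(\infty)|$. By (18), $t^{-1}\ln Q(t)\to-G$. The law of $G$ has no atoms, again because the $\Gamma_i$ have joint densities. Taking $t=y\ln(1/\delta)$ gives (c). □

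The law of $U(\infty)$ depends on the design in a complicated way. The law of $G$ is much simpler.

THEOREM 6. *Assume (A2) and (A3), and let $y\ge0$.*

*(a) Under (A1′), $P(G>y)=\exp\{-(p+1)y\}$.*

*(b) Under (A1) with $\alpha=1$ and $\kappa=1/2$, $\exp(-y)\le P(G>y)\le\exp(-y/2)$.*

Proof. Let $\Lambda(u,v)=\int\psi(-v-u^Tz)\,\bar\mu(dz)$ be the mean number of constraints in (17) violated by $(u,v)$. Define
$$f(u,v)=\frac1{(p+1)!}\int\cdots\int|D(z_1,\dots,z_{p+1})|\prod_{i=1}^{p+1}\psi'(-v-u^Tz_i)\,\bar\mu(dz_i),$$
where $D$ is the determinant of the vectors $(1,z_i)$ if 0 lies in the convex hull of the $z_i$, and is zero otherwise.

The event $G>y$ occurs exactly when some $p+1$ points, whose $Z_i$ have 0 in their convex hull, determine a pair $(u,v)$ at which every other slack exceeds $y$. There is at most one such set. The multivariate Mecke formula (Last and Penrose, 2017, chapter 4), followed by a change of variables from the $p+1$ values $\Gamma_i$ to $(u,v)$, gives
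$$P(G>y)=\iint\exp\{-\Lambda(u,v-y)\}f(u,v)\,du\,dv.$$
For $y=0$ the integrand is the density of $(U(\infty),V)$, as in Knight (2020).

Under (A1′), $f(u,v+y)=\exp\{-(p+1)y\}f(u,v)$, and shifting $v$ proves (a). In case (b), $V\le-\Gamma_1<0$ and $\bar\mu\{z:u^Tz\le0\}\ge1/2$. So for $v<0$,
$$y/2\le\Lambda(u,v-y)-\Lambda(u,v)\le y,$$
which proves (b). □

EXAMPLE 4. Assume (A2) and (A3), and let $\mathcal E$ be a unit mean exponential variable. Each further decimal digit of the $L_\infty$ estimate eventually costs about $\ln(10)/(1-\rho_n)$ iterations. For normal noise, this cost is asymptotically distributed as $2\ln(10)(p+1)\ln(n)/\mathcal E$. For uniform noise, where the $L_\infty$ estimator is the maximum likelihood estimator, it is asymptotically between $n\ln(10)/(2\mathcal E)$ and $n\ln(10)/\mathcal E$ in stochastic order. The median cost of one digit then lies between about $1.66n$ and $3.32n$ weighted regressions, for every fixed $p$. In both cases the limiting distribution of the cost has infinite mean.
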